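\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Point Location with Distributional Predictions:\\ The Price of Dimension is $\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sorted array can be searched with $O(H(p)+\log\eta)$ comparisons, where $H(p)$ is the entropy of the target and $\eta$ is the earth mover's distance from a predicted distribution to the true one. We determine what becomes of this bound in $d$ dimensions. The keys are now arbitrary disjoint convex regions in $\R^d$, the target is a uniformly random point of one of them, and a query compares the target with a hyperplane. We give an algorithm that identifies the region with
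\[
O\bigl(\sqrt d\,(H(p)+\log(1+\eta))+d^2\log 2d\bigr)
\]
queries in expectation, whatever the sizes and shapes of the regions. Earlier methods lose a factor that is at least linear in $d$. We prove that the factor $\sqrt d$ is optimal, even for axis-parallel boxes and a perfect prediction. For boxes the upper bound holds deterministically and for every target. We also show that the worst-case size of a binary space partition of $N$ disjoint boxes is $N^{\Theta(\sqrt d)}$. The exponent was previously known to lie between a constant and $O(d)$.
\end{abstract}

\section{Introduction}

The cost of searching a sorted array is governed by entropy. If the target is drawn from a known distribution $p$, then querying the median repeatedly finds it with $H(p)+O(1)$ comparisons \cite{Knuth,Mehlhorn}. Dinitz, Im, Lavastida, Moseley, Niaparast and Vassilvitskii \cite{DILMNV} showed that an imperfect prediction $\hat p$ is nearly as good. Their algorithm makes $O(H(p)+\log\eta)$ comparisons, where $\eta$ is the earth mover's distance between $p$ and $\hat p$. They asked how other algorithms can use predictions of this kind.

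Many search spaces are not linearly ordered. The standard generalization of binary search is \emph{point location}: we are given $N$ disjoint convex regions in $\R^d$, and must find the one containing a target by comparing the target with hyperplanes. Nearest neighbor search is the case of Voronoi cells. In the plane the entropy bound still holds \cite{Iacono,AMMW}. In high dimension even the case of a perfect prediction is not understood. The difficulty is that there is no analogue of the median. A hyperplane may cut through almost every region, and then its answer says almost nothing about which region holds the target.

The available general method separates each pair of regions by a hyperplane and locates the target in the resulting arrangement. With the algorithm of Hopkins, Kane, Lovett and Mahajan \cite{HKLM}, this takes $O(d\log^2 d\,\log N)+d^{1+o(1)}$ queries. So a bit of information about the answer costs at least one query and at most about $d$. What is its true price?

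\subsection{Our Results and Contributions}

We show that the price is $\Theta(\sqrt d)$. As in \cite{DILMNV}, we count queries, and we make no claim about the time needed to construct a search strategy.

\paragraph{Worst-case targets.} For general convex regions, an adversary who chooses the exact position of the target can force a deterministic strategy to make $\Omega(d\log N)$ queries (Section~\ref{sec:worst}). We therefore use the model in which Arya, Malamatos, Mount and Wong \cite{AMMW} treat convex cells in the plane: the distribution over regions is arbitrary, and the target is uniform within its region. It also suffices that an adversarial target be slightly perturbed (Corollary~\ref{cor:smooth}).

\paragraph{Main algorithm.} In Section~\ref{sec:alg} we give a strategy with expected query complexity
\[
O\bigl(\sqrt d\,(H(p)+\log(1+\eta))+d^2\log 2d\bigr).
\]
It never errs, and it knows neither $p$ nor $\eta$. The bound does not depend on the number of regions, their numbers of facets, their aspect ratios or their relative sizes. For $d=1$ it is the bound of \cite{DILMNV}. Since $\eta<N$, even a useless prediction gives $O(\sqrt d\log N+d^2\log 2d)$.

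\paragraph{Lower bound.} In Section~\ref{sec:lower} we prove that the coefficient $\sqrt d$ is necessary on both $H(p)$ and $\log(1+\eta)$, whatever additive function of $d$ is allowed. This holds for randomized strategies with arbitrary linear queries, and the hard regions are axis-parallel boxes.

\paragraph{Boxes and binary space partitions.} For boxes, Section~\ref{sec:boxes} gives a short deterministic algorithm that needs no assumption on the target. It leads to a result on \emph{binary space partitions} (BSPs), which cut space recursively by hyperplanes until each open cell meets at most one object. We show that $N$ disjoint boxes always have a BSP with $O_d(N^{3\sqrt d})$ cells, and sometimes need $N^{\Omega(\sqrt d)}$ cells, even with arbitrary cuts. To our knowledge, no superquadratic lower bound was known for disjoint objects of bounded complexity in any dimension.

\subsection{Other Related Work}

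Dong \cite{Dong} found the optimal leading constants for the problem of \cite{DILMNV} by smoothing the prediction with a heavy-tailed kernel. We use this idea in Lemma~\ref{lem:reduce}. Dinitz and Dong \cite{DD} study distributional predictions for search in trees.

Entropy bounds for planar point location are due to Iacono \cite{Iacono}, Arya et al.~\cite{AMMW} and Collette et al.~\cite{CDILM}. Work in high dimension, from Meiser \cite{Meiser} to Hopkins et al.~\cite{HKLM}, concerns the worst case over a hyperplane arrangement.

Paterson and Yao \cite{PY} constructed BSPs of size $O_d(N^{d-1})$ for disjoint simplices when $d\ge3$, and Chazelle's polyhedron \cite{Chazelle} gives a quadratic lower bound. Axis-parallel objects were studied in \cite{DMS,HST}. For boxes that tile space, Hershberger, Suri and T\'oth \cite{HST} obtained the exponent $(d+1)/3$, and a lower bound for axis-parallel cuts with exponent tending to $(1+\sqrt5)/2$.

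Several of our tools come from Boolean query complexity. The algorithm for boxes is a weighted, geometric form of the rule of querying the most popular variable \cite{EH}. The gadget of Section~\ref{sec:lower} is a variant of the pointer functions of \cite{GPW,ABBLSS}. The gadget of Section~\ref{sec:boxanalysis} is an unambiguous DNF with quadratically larger zero-certificates. Such DNFs were found, up to logarithmic factors, by Balodis et al.~\cite{BBGJK}. As we recall, Pabbaraju has since removed those factors, and we claim no novelty for this gadget. Our contribution to the lower bounds is to make such gadgets hard for arbitrary hyperplane queries.

\section{Preliminaries}

Let $S_1,\dots,S_N\subset\R^d$ be convex bodies with pairwise disjoint interiors. A \emph{label} $I\in[N]$ is drawn from $p$, and the \emph{target} $X$ is uniform in $S_I$. A query asks whether $\ip fX\le\theta$. A \emph{strategy} is a decision tree of queries, possibly infinite and possibly randomized, that almost surely stops and outputs $I$. Its cost is the number of queries. Logarithms are in base 2.

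The strategy is given the regions and a prediction $\hat p$ of $p$. To measure the error, fix any metric on the labels, such as the distance between centroids. Let $r(j,i)$ be the number of labels other than $j$ that are at least as close to $j$ as $i$ is. We let $\eta$ be the earth mover's distance for this cost: the minimum of $\E\,r(J,I)$ over all couplings of $J\sim\hat p$ and $I\sim p$. For consecutive unit intervals we have $|i-j|\le r(j,i)\le2|i-j|$, so $\eta$ agrees with the error in \cite{DILMNV} up to a factor of 2.

We write $h_A(f)=\max_{x\in A}\ip fx$. If $X$ is uniform in a convex body $S$, the \emph{inertia ellipsoid} of $S$ is the origin-centered ellipsoid $A$ for which $h_A(f)$ is the standard deviation of $\ip fX$.

\begin{fact}\label{fact}
Let $S$ have centroid $c$ and inertia ellipsoid $A$, and let $X$ be uniform in $S$. Then
\begin{itemize}
\item[(a)] $c+A\subseteq S\subseteq c+(d+1)A$;
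\item[(b)] for $f\ne0$, the density of $\ip fX$ is at most $1/h_A(f)$;
\item[(c)] $\Pr[X+tA\not\subseteq S]\le dt$ for $0\le t\le1$.
\end{itemize}
\end{fact}
Part (a) is from \cite{KLS}, and (b) holds for all log-concave distributions \cite{LV}. For (c), the body $c+(1-t)(S-c)$ has relative volume $(1-t)^d$, and by (a) each of its points $x$ satisfies $x+tA\subseteq S$.

We also use two standard inequalities. If an event has probability $a$ under one distribution and $b$ under another, then the KL divergence of the first from the second is at least $2(a-b)^2$ (Pinsker), and at least $a\log(1/b)-1$.

\subsection{Worst-Case Targets}\label{sec:worst}

The following argument, in the style of Yao and Rivest \cite{YR}, explains why we do not let an adversary place the target exactly. Let $d$ be even, and let $P=\{x:\ell_j(x)\le0\text{ for all }j\}$ be a product of $d/2$ regular $m$-gons, with one $\ell_j$ per facet. Take as regions $P$ and the sets $\{x:\ell_j(x)\ge\max(0,\max_{j'}\ell_{j'}(x))\}$, clipped to a large cube. Then $N=dm/2+1$. If a tree of depth $t$ is correct on all interior points, then $P$ is a union of closures of its leaves. Each of the $m^{d/2}$ vertices of $P$ is thus a vertex of a leaf. There are at most $2^t$ leaves with at most $2^t$ vertices each, so $t\ge(d/4)\log m$.

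\subsection{Predictions from Known Distributions}

It suffices to design a strategy for a known distribution.

\begin{lemma}\label{lem:reduce}
(a) From $\hat p$ one can compute positive weights $q_i$ with $\sum_iq_i\le1$ such that, for every $p$,
\[
\sum_ip_i\log(1/q_i)\le H(p)+2\log(1+\eta)+1 .
\]
(b) Fix the regions and $a,b>0$. Suppose that every $p$ has a strategy of expected cost at most $aH(p)+b$. Then for all positive weights with $\sum_iq_i\le1$, there is a randomized strategy whose expected cost given $I=i$ is at most $2a\log(1/q_i)+2b$ for every $i$.
\end{lemma}

\begin{proof}
(a) Let $q_i=\frac12\sum_j\hat p_j(1+r(j,i))^{-2}$. For each $j$ and $t$, at most $t+1$ labels have $r(j,i)\le t$, so $\sum_iq_i\le\pi^2/12$. Under an optimal coupling, $q_i\ge\frac12p_i\,\E[(1+r(J,I))^{-2}\mid I=i]$. Take logarithms, average over $i$, and apply Jensen's inequality twice.

(b) Let $v_i=a\log(1/q_i)+b$, so that $aH(p)+b\le\ip pv$ for every $p$. Let $\mathcal C\subseteq\R^N$ consist of the vectors that dominate the vector of conditional expected costs of some randomized strategy. This set is convex and upward closed. If $2v\notin\mathcal C$, then some probability vector $p$ has $\ip pc\ge2\ip pv$ for all $c\in\mathcal C$. Apply the hypothesis to $p'_i=(1-t)p_i+t/N$. This gives $c\in\mathcal C$ with $(1-t)\ip pc\le\ip{p'}c\le\ip{p'}v$, a contradiction for small $t>0$.
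\end{proof}

\section{Algorithm}\label{sec:alg}

We now assume that $p$ is known. Set
\[
k=\lceil\sqrt d\,\rceil,\qquad \alpha=C_0k,\qquad L=d^4,\qquad M=L^5,\qquad \eps=L^{-10},
\]
where $C_0$ is a large absolute constant. We assume that $d$ exceeds a constant depending on $C_0$. Smaller dimensions are handled by multiplying each region by a unit cube and drawing the extra coordinates at random.

The algorithm runs in stages. Within a stage, the answers received so far define a polyhedron $K$, the \emph{cell}, which is initially $\R^d$. Given $X\in K$ and $I=i$, the target is uniform in the \emph{piece} $S_i\cap K$. A \emph{move} is a decision tree of finite depth $t\ge1$. Its \emph{gain} at $K$ is the mutual information between its outcome and $I$, given $X\in K$. The move is \emph{efficient} if its gain is at least $t/\alpha$. The algorithm repeatedly applies the first of the following rules that is available.

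\begin{itemize}
\item \textbf{Verification.} Suppose some label $i$ has conditional probability above $1/2$. Use coordinates in which the inertia ellipsoid of its piece is the unit ball. Test whether $X$ lies in the cube of side $2(d+1)$ around the centroid of the piece. If so, binary search each coordinate to place $X$ in a subcube of diameter at most $1/(2d)$. If that subcube lies in $S_i$, output $i$. In all other cases begin a new stage, whose regions are the pieces that remain after these queries.

\item \textbf{Bisection.} If there is an efficient move, make it.

\item \textbf{Refinement.} Otherwise $K$ is \emph{stuck}. Lemma~\ref{lem:frame} attaches to $K$ a point $o$ and an ellipsoid $G$, the \emph{frame} of $K$. Use coordinates in which $G$ is the unit ball. Test whether $X\in o+[-L,L]^d$. If so, binary search each coordinate to place $X$ in a subcube of diameter at most $\eps$.
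\end{itemize}

A verification or a refinement takes $O(d\log d)$ queries.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
When $p$ is known, the algorithm makes $O(\sqrt d\,H(p)+d^2\log 2d)$ queries in expectation. Consequently, for every prediction $\hat p$ there is a randomized strategy whose expected cost under every $p$ is
\[
O\bigl(\sqrt d\,(H(p)+\log(1+\eta))+d^2\log 2d\bigr).
\]
\end{theorem}

Here is the idea of the proof. Bisection moves pay for themselves, so we need to bound the number of refinements. Each refinement shrinks the frame in all directions. Hence, apart from $O(d)$ occasions, the target's region looks like an affine subspace when viewed in the frame.

In a stuck cell these subspaces have codimension more than $k$. Otherwise we could project along one of them to $\R^k$. By disjointness the others would project into hyperplanes, and $O(k)$ queries would gain a constant amount of information.

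Now suppose that the algorithm refines and later gets stuck again. Then two typical surviving subspaces nearly cross inside a tiny cell. This pins down $k$ coordinates of the target along its own subspace, which is very unlikely for two independent labels. So the algorithm must have learned $\Omega(k\log d)$ bits in between. A bit therefore costs $O(k)$ queries under bisection and $O(d/k)$ under refinement.

\paragraph{The structure of a stuck cell.} In Lemmas~\ref{lem:typical}--\ref{lem:codim} we fix a stuck cell $K$ and condition all probabilities on $X\in K$. Let $\sigma_i(f)$ be the standard deviation of $\ip fX$ given $I=i$. For $f\ne0$, let $a(f)$ and $b(f)$ be the $1/3$- and $2/3$-quantiles of $\ip fX$. Let $w(f)=b(f)-a(f)$ and $w(0)=0$. Label $i$ is \emph{typical for $f$} if
\[
w(f)/3\le\sigma_i(f)\le6w(f)\qquad\text{and}\qquad\E[(\ip fX-a(f))^2\mid I=i]\le(14w(f))^2 .
\]
Put $\varphi=144/\alpha$.

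\begin{lemma}\label{lem:typical}
For each $f\ne0$, the label is typical for $f$ with probability at least $1-\varphi$. Moreover,
\begin{align}
\Pr[\,|\ip fX-\theta|\le t\,w(f)\,]&\le\varphi+6t&&\text{for all $\theta$ and $t>0$,}\label{eq:spread}\\
w(f_1+\dots+f_\ell)&\le18\,(w(f_1)+\dots+w(f_\ell))&&\text{for $\ell\le k+1$.}\label{eq:triangle}
\end{align}
\end{lemma}

\begin{proof}
The queries at $a=a(f)$ and $b=b(f)$ each have gain below $1/\alpha$. By Pinsker's and Markov's inequalities, with probability at least $1-\varphi$ the label $i$ gives both events $\ip fX\le a$ and $\ip fX\ge b$ a probability in $[1/4,5/12]$. Such a label has $\sigma_i(f)^2\ge w(f)^2/8$. It puts mass at least $1/6$ on $[a,b]$, so $\sigma_i(f)\le6w(f)$ by Fact~\ref{fact}(b). By Chebyshev's inequality its mean is within $2\sigma_i(f)$ of $a$. Hence it is typical. Its density is positive near $a$ and $b$, so the quantiles are unique and $w(tf)=|t|w(f)$.

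Inequality \eqref{eq:spread} now follows from Fact~\ref{fact}(b). For \eqref{eq:triangle}, since $(k+2)\varphi<1$, some label $i$ is typical for every $f_j$ and for their sum, and $\sigma_i$ is a norm.
\end{proof}

\begin{lemma}\label{lem:frame}
There are a point $o$ and an origin-centered ellipsoid $G$ with the following properties.
\begin{itemize}
\item[(a)] $h_G(f)\le w(f)$ for all $f$.
\item[(b)] With probability at least $1-12\varphi$ the label is \emph{confined}, meaning that $S_I\cap K\subseteq o+LG$.
\item[(c)] Every hyperplane meets $X+G/L$ with probability at most $7/(\alpha\log d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Applying \eqref{eq:triangle} twice extends it to $d+1$ terms with constant $324$. By Carath\'eodory's theorem, the convex hull of $\{w\le1\}$ lies in $\{w\le324\}$. The hull is bounded and has interior, because each $w(f)$ is comparable to one of finitely many norms $\sigma_i(f)$. John's theorem gives an ellipsoid with $h_G\le w\le324\sqrt d\,h_G$. This proves (a). Use coordinates in which $G$ is the unit ball.

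Let $X'$ be an independent copy of $X$. For a unit vector $f$, Lemma~\ref{lem:typical} and Chebyshev's inequality give $\Pr[|\ip f{X-X'}|>d^2]\le3\varphi$. For any $z$, a random unit vector has $|\ip fz|\ge|z|/(2\sqrt d)$ with probability at least $1/2$. Hence $\Pr[|X-X'|>2d^{5/2}]\le6\varphi$, and some ball $B$ of radius $2d^{5/2}$ has mass at least $1-6\varphi$. Let $o$ be its center. With probability at least $1-12\varphi$, half the volume of the piece $S_I\cap K$ lies in $B$. Such a piece has standard deviation at most $8d^{5/2}$ in every direction by Fact~\ref{fact}(b), and so has diameter $O(d^{7/2})$ by Fact~\ref{fact}(a). This proves (b).

For (c), let $f$ be the unit normal of the hyperplane. Let $T$ and $T'$ be the slabs of half-width $1/L$ and $1/d$ around it. By \eqref{eq:spread}, $\Pr[X\in T']\le\varphi+6/d\le d^{-1/3}$. Labels with $\sigma_i(f)\ge d^{-3}$ contribute at most $2/d$ to $\Pr[X\in T]$. Any other piece that meets $T$ lies inside $T'$. If these pieces have total probability $\beta$, then the two queries that test $X\in T'$ have gain at least $\beta(\log d)/3$. This gain is below $2/\alpha$, so $\beta\le6/(\alpha\log d)$.
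\end{proof}

Lemma~\ref{lem:typical} says that few pieces are thin in a given direction. The next lemma lets the thin direction depend on the piece.

\begin{lemma}\label{lem:subspace}
Let $U$ be a space of linear functionals of dimension $u\le k$. With probability at least $0.99$ the label is \emph{full on $U$}, meaning that $\sigma_I(f)\ge h_G(f)/L$ for all $f\in U$.
\end{lemma}

\begin{proof}
We first choose a basis of $U$, using Tyler's normalization \cite{Tyler}. For a basis $e_1,\dots,e_u$, let $\xi=(\ip{e_j}X)_j\in\R^u$, and let $\Sigma_i$ be the covariance matrix of $\xi$ given $I=i$. Among bases of a fixed determinant, minimize $\E\log\tr\Sigma_I$. The minimum exists because each $\sigma_i$ is a norm. Its first-order condition is $\E[\Sigma_I/\tr\Sigma_I]=\mathrm{Id}/u$. Scale the basis so that $\sum_jw(e_j)^2=u$.

By Markov's inequality, with probability at least $1-2\varphi$ the indices $j$ for which $I$ is typical carry half of this sum. In that case $\tr\Sigma_I\ge u/18$. Identify $f=\sum_jf_je_j$ with its coefficient vector, and suppose that this vector has unit length. Since $\sigma_I(f)^2\le\tr\Sigma_I$ always,
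\[
\frac1u=\E\frac{\sigma_I(f)^2}{\tr\Sigma_I}\le3\varphi+\frac{648\,w(f)^2}{u}.
\]
As $3\varphi\le1/(2u)$, we get $w(f)\ge1/36$. Also $w(f)\le18\sqrt u$ by \eqref{eq:triangle}.

Suppose the lemma fails. Then labels of total probability above $0.01$ each have a unit vector $f^i$ with $\sigma_i(f^i)\le18\sqrt u/L$. Call them thin, and let $\theta_i=\E[f^i\cdot\xi\mid I=i]$. We construct an efficient move.

Take a randomly shifted grid in $\R^u$ whose side $\gamma$ is a small absolute constant. Let $Y$ be the center of the grid cell containing $\xi$. The error $Y-\xi$ is independent of $(I,X)$ and has variance $\gamma^2/12$ in every direction. Walking along the grid from $a(e_j)$ finds $Y_j$ within $3+|\xi_j-a(e_j)|/\gamma$ queries. For a label that is typical for every $e_j$, the expected total is at most $17k/\gamma$. Our move runs these walks and gives up after $17000k/\gamma$ queries. It gives up with probability at most $k\varphi+0.001\le0.002$.

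Consider the event that $I$ is thin, the move finds $Y$, and $|f^I\cdot Y-\theta_I|\le2\gamma$. By Chebyshev's inequality its probability is at least $0.01\cdot0.9-0.002=0.007$. Now replace $I$ by an independent label $i$. The event then requires $|f^i\cdot(Y-\xi)|>\sqrt\gamma$ or $|f^i\cdot\xi-\theta_i|\le3\sqrt\gamma$. By \eqref{eq:spread}, its probability is at most $\gamma/12+\varphi+648\sqrt\gamma\le0.001$. By Pinsker's inequality, for some shift the move has gain at least $2(0.006)^2$. For large $C_0$ the move is efficient, a contradiction.
\end{proof}

Let $c_i$ and $A_i$ be the centroid and inertia ellipsoid of the whole region $S_i$, as it was at the start of the stage. For $x$ in the interior of $S_i$, let $\rho(x)$ be the largest $\rho\le1$ with $x+\rho A_i\subseteq S_i$. In coordinates where $G$ is the unit ball, let $D_i$ be the span of the semi-axes of $A_i$ of length above 1. We say that $x\in S_i\cap K$ is \emph{flat at $K$} if no semi-axis of $A_i$ has length in $[1/M,\,M/\rho(x)]$. In that case
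\begin{equation}\label{eq:flat}
S_i\subseteq c_i+D_i+\tfrac{d+1}MG\qquad\text{and}\qquad x+(D_i\cap MG)\subseteq\operatorname{int}S_i .
\end{equation}
The next lemma is the step that exploits disjointness.

\begin{lemma}\label{lem:codim}
Suppose that with probability at least $0.9$ the target is flat and its label is confined. If $x\in S_i\cap K$ is flat and $i$ is confined, then $\dim D_i^\perp>k$.
\end{lemma}

\begin{proof}
Suppose that $U=D_i^\perp$ has dimension at most $k$. Label $i$ has probability at most $1/2$. So by Lemma~\ref{lem:subspace} there is a flat point $y\in S_j\cap K$ with $j\ne i$, where $j$ is confined and full on $U$.

By \eqref{eq:flat}, two points of $S_j\cap K$ differ by a vector of $D_j$ of length at most $2L$, plus a vector of length at most $1/(2L)$. The piece has width at least $1/L$ along each unit vector $f\in U$. Hence the projection of $f$ on $D_j$ has length at least $1/(4L^2)$. So the orthogonal projection from $D_j$ to $U$ is onto, with a right inverse of norm at most $4L^2$. Since $|x-y|\le2L$, there is $z\in D_j$ with $|z|\le8L^3$ and $y+z\in x+D_i$. By \eqref{eq:flat}, $y+z$ is interior to both $S_i$ and $S_j$, a contradiction.
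\end{proof}

\paragraph{Getting stuck twice.} Let $K$ be stuck, and use coordinates in which its frame $G$ is the unit ball. The spaces $D_i$ refer to $K$. Let $K'\subseteq K$ be a stuck cell of diameter at most $\eps$, with frame $G'$. By Lemma~\ref{lem:frame}(a),
\begin{equation}\label{eq:nested}
G'\subseteq\eps G .
\end{equation}
We say that $x\in S_i\cap K'$ is \emph{steady} if it is flat at both $K$ and $K'$, the ellipsoid $A_i$ has the same number of semi-axes longer than 1 in both frames, and $i$ is confined at $K'$.

For labels $i$ and $j$, let $\Pi_j$ be the orthogonal projection on $D_j$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of its restriction to $D_i^\perp$. If this restriction has rank less than $k$, put $Z_{ij}=\emptyset$. Otherwise fix orthonormal $u_1,\dots,u_k\in D_i^\perp$ and orthonormal $v_1,\dots,v_k\in D_j$ with $\Pi_ju_a=\lambda_av_a$, and put
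\[
Z_{ij}=\Bigl\{y:\ \bigl|\ip{v_a}{y-c_j}+\ip{u_a}{c_j-c_i}/\lambda_a\bigr|\le L^{-5}\ \text{ for }a=1,\dots,k\Bigr\}.
\]
The important point is that $Z_{ij}$ depends on $K$ but not on $K'$.

\begin{lemma}\label{lem:pin}
Let $x\in S_i\cap K'$ be steady, with $\dim D_i^\perp\ge k$. There is a $k$-dimensional space $U$, depending only on $K$, $K'$ and $i$, with the following property. If $y\in S_j\cap K'$ is steady and $j$ is full on $U$ at $K'$, then $y\in Z_{ij}$.
\end{lemma}

\begin{proof}
Write $h=h_{G'}$. We first show that steadiness implies
\begin{equation}\label{eq:steady}
S_i\subseteq c_i+D_i+\tfrac1{4L}G' ,
\end{equation}
and likewise for $j$. By steadiness, there is a space $V$ of dimension $\dim D_i^\perp$ on which $h_{A_i}\le h/M$. Write $f\in V$ as $f_1+f_2$ with $f_1\in D_i$ and $f_2\in D_i^\perp$. Since $D_i$ is spanned by axes of $A_i$, both $h_{A_i}(f_1)$ and $h_{A_i}(f_2)$ are at most $h_{A_i}(f)$. By \eqref{eq:nested},
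\[
h(f_1)\le|f_1|\le h_{A_i}(f_1)\le h(f)/M .
\]
So $h(f_2)\ge h(f)/2$. Hence $f\mapsto f_2$ is a bijection from $V$ to $D_i^\perp$, and $h_{A_i}\le2h/M$ on $D_i^\perp$. This means that $A_i\subseteq D_i+(2/M)G'$, and \eqref{eq:steady} follows from Fact~\ref{fact}(a).

Let $U\subseteq D_i^\perp$ be spanned by the top $k$ eigenvectors of the quadratic form $h^2$ on $D_i^\perp$, and let $g^2$ be the $k$th eigenvalue. Let $\sigma(f)$ be the standard deviation of $f$ on the piece $S_j\cap K'$. By \eqref{eq:steady} and \eqref{eq:nested}, two points of this piece differ by a vector of $D_j$ of length at most $2\eps$, plus a vector of $G'/(2L)$. Thus
\begin{equation}\label{eq:sigma}
L\,\sigma(f)\le2L\eps\,|\Pi_jf|+h(f)/2\qquad\text{for all }f .
\end{equation}
For $f\in U$, fullness and \eqref{eq:sigma} give $g|f|\le h(f)\le4L\eps|\Pi_jf|$. By the min-max theorem,
\[
0<g\le4L\eps\lambda_k .
\]

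Now write a unit vector $f\in D_i^\perp$ as $f_1+f_2$, with $f_1\in U$ and $f_2\perp U$. Then $h(f_2)\le g$, and $\sigma(f_2)\le Lg$ because $j$ is confined. So
\[
h(f)\le L\sigma(f_1)+g\le L\sigma(f)+(L^2+1)g .
\]
Take $f=u_a$ and use \eqref{eq:sigma}. This gives
\[
h(u_a)\le4L\eps\lambda_a+2(L^2+1)g\le10L^3\eps\lambda_a .
\]

Finally, write $y=c_j+z+e$ with $z\in D_j$ and $e\in G'/(4L)$. Both labels are confined, so $y-x\in2LG'$. With \eqref{eq:steady} this gives $c_j+z-c_i\in D_i+3LG'$. Taking the inner product with $u_a$ yields
\[
\bigl|\ip{u_a}{c_j-c_i}+\lambda_a\ip{v_a}z\bigr|\le30L^4\eps\lambda_a .
\]
Since $|e|\le\eps$ and $31L^4\eps\le L^{-5}$, we conclude that $y\in Z_{ij}$.
\end{proof}

Let $n(K)$ be the number of facets of $K$. A point is \emph{free} if it is flat at $K$ and lies within distance $1/L$ of at most $k/2$ of the facet hyperplanes of $K$. A \emph{phase} consists of the refinement at a stuck cell $K$ and the bisection moves that follow it. It ends in a cell $K'$. The phase is \emph{good} if $I$ is confined at $K$, the cell $K'$ is stuck, and $X$ is steady and free. Let $\Gamma(K)$ be the mutual information between $K'$ and $I$, given $X\in K$.

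\begin{lemma}\label{lem:progress}
If $n(K)<d^2$ and the phase starting at $K$ is good with probability at least $1-10^{-4}$, then $\Gamma(K)\ge\frac12k\log d-1$.
\end{lemma}

\begin{proof}
Given $K'$, draw an independent copy $(I',X')$ of $(I,X)$. Let $\mathcal E$ be the event that $X$ is free and lies in $Z_{I'I}$.

With probability at least $0.99$, the cell $K'$ is one for which the phase is good with conditional probability at least $0.99$. Such a cell is stuck, has diameter at most $\eps$, and satisfies the hypothesis of Lemma~\ref{lem:codim}. Given such a cell, $X'$ is steady with probability at least $0.99$, and then $\dim D_{I'}^\perp>k$. Given also $X'$, with probability at least $0.98$ the point $X$ is steady and free and $I$ is full on the space $U$ of Lemma~\ref{lem:pin}. Here we used Lemma~\ref{lem:subspace} at $K'$. Therefore $\Pr[\mathcal E]\ge1/2$.

Next we bound the probability of $\mathcal E$ when $I'$ is independent of $(I,X)$. Fix $i$, $j$, and a set $\mathcal N$ of at most $k/2$ facets. Let $Y$ be the set of free points of $S_j\cap K\cap Z_{ij}$ whose nearby facets are exactly $\mathcal N$. The span of $v_1,\dots,v_k$ contains $\lceil k/2\rceil$ orthonormal vectors parallel to all facets in $\mathcal N$. Translate $Y$ by each combination of these vectors with coefficients in $L^{-4}\cdot\{0,\dots,L-1\}$.

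The translation vectors lie in $D_j$ and are shorter than $1/L$. So the translates lie in $K$, and by \eqref{eq:flat} they lie in $S_j$. Two translation vectors differ by at least $L^{-4}/\sqrt k>2L^{-5}$ along some $v_a$, so the translates are disjoint. Hence $Y$ occupies at most an $L^{-k/2}$ fraction of $S_j\cap K$. There are at most $(d^2)^{k/2}$ choices of $\mathcal N$. So under independence, $\mathcal E$ has probability at most $d^{-k}$.

The mutual information between $I'$ and $(I,X)$ is therefore at least $\frac12k\log d-1$. By data processing it is at most the mutual information between $I'$ and $K'$, which is $\Gamma(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one stage. Let $\Delta$ be the expected total gain of its bisection moves and refinements. By the chain rule, $\Delta$ is at most the entropy of the label. The bisection moves make at most $\alpha\Delta$ queries in expectation. In particular, every phase ends almost surely.

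Fix an integer $t$ and consider only the first $t$ phases. Let $R$ be the expected number of them that occur, and let $F$ be the expected sum of $n(K)$ over their starting cells.

We first bound $F$. Suppose the label is confined at $K$. Then each facet of the cell after the refinement comes from the subcube, or from a facet of $K$ that passes within distance $\eps$ of $X$. In any case the refinement adds at most $2d$ facets. By Lemma~\ref{lem:frame}(b) and (c), the expected number of facets after it is at most $2d+n(K)/2$. Each bisection query adds at most one facet. Hence $F\le\alpha\Delta+2dR+F/2$, that is,
\begin{equation}\label{eq:facets}
F\le2\alpha\Delta+4dR .
\end{equation}

A phase from $K$ to $K'$ can fail to be good in four ways.
\begin{enumerate}
\item The cell $K'$ is not stuck. This happens at most once in the stage.
\item The label is not confined at $K$, or at the stuck cell $K'$. This has probability at most $24\varphi$.
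\item The target is near more than $k/2$ facets of $K$. By Lemma~\ref{lem:frame}(c), this has probability at most $14n(K)/(\alpha k\log d)$.
\item The label is confined at both stuck cells, but the target is not steady.
\end{enumerate}
To count failures of the last kind, list the stuck cells of the run at which $I$ is confined. Let $s_a(K)$ be the length of the $a$th longest semi-axis of $A_I$ in the frame of $K$. By \eqref{eq:nested} and the min-max theorem, $s_a$ grows by a factor of at least $1/\eps=M^2$ from each listed cell to the next. A failure requires that $[s_a(K),s_a(K')]$ meet $[1/M,\,M/\rho(X)]$ for some $a$. For each $a$ this happens at most $3+\log(1/\rho(X))/(2\log M)$ times. Fact~\ref{fact}(c) gives $\E\log(1/\rho(X))\le\log(ed)$. So the expected number of these failures is at most $4d$.

By Lemma~\ref{lem:progress}, every stuck cell satisfies
\[
10^{-4}\le\Pr[\text{the phase from $K$ is not good}]+\frac{n(K)}{d^2}+\frac{\Gamma(K)}{k\log d}.
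\]
Summing over the phases and taking expectations,
\[
10^{-4}R\le1+24\varphi R+4d+\frac{15F}{\alpha k\log d}+\frac{\Delta}{k\log d}.
\]
Substitute \eqref{eq:facets}. Since $\alpha k\ge d$, the coefficient of $R$ on the right tends to 0 as $d$ grows. Thus $R=O(d+\Delta/(k\log d))$, for every $t$. The expected cost of the stage is therefore
\[
\alpha\Delta+O\Bigl(d+\frac{\Delta}{k\log d}\Bigr)\cdot O(d\log d)=O(\sqrt d\,\Delta+d^2\log d).
\]

By Fact~\ref{fact}(c), a verification succeeds with probability at least $1/4$, so the expected number of stages is at most 4. By the chain rule, the expected sum of $\Delta$ over all stages is at most $H(p)$. This proves the first claim. The second follows from Lemma~\ref{lem:reduce}.
\end{proof}

The assumption of a uniform target can be relaxed at an additive cost. The proof is in Appendix~\ref{app}.

\begin{corollary}\label{cor:smooth}
Fix $0<\tau\le1$. Suppose that, after $I$ is drawn, an adversary chooses any point $z\in S_I$, and the target is $(1-\tau)z+\tau X$ with $X$ uniform in $S_I$. There is a strategy, depending only on the regions, $\hat p$ and $\tau$, that meets the bound of Theorem~\ref{thm:main} with $O(d^{3/2}\log(1/\tau))$ additional queries.
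\end{corollary}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $d$ there are arbitrarily large families of $N$ interior-disjoint axis-parallel boxes in $\R^d$ on which, for uniform $p$, every strategy has expected cost $\Omega(\sqrt d\log N)$.
\end{theorem}

We hide a symbol in the fine digits of each coordinate. Fix $d$ and a finite alphabet $\Lambda$. In this section and the next, $o(\cdot)$ refers to $m\to\infty$. Given maps $\chi_1,\dots,\chi_d:\Z\to\Lambda$, the \emph{word} of a point $x\in[0,m]^d$ is $\chi(x)=(\chi_e(\lfloor x_e\rfloor))_e$. We normalize volume so that the cube has volume 1, and write $|K|$ for the volume of $K$.

A coordinate is \emph{wide} in a convex body $K$ if its range on $K$ has length at least $m^{1/3}$. A function $g:\Lambda^d\to\R$ is \emph{balanced in $e$} if its average over the $e$th argument is zero for every setting of the others. The following lemma, proved in Appendix~\ref{app}, says that a convex cell carries no information about the symbol of a wide coordinate.

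\begin{lemma}\label{lem:equi}
The maps $\chi_e$ can be chosen for each $m$ so that the following holds. For each $g$ that is balanced in $e$, we have $\int_Kg(\chi(x))\,dx=o(|K|)$, uniformly over all convex bodies $K\subseteq[0,m]^d$ in which $e$ is wide.
\end{lemma}

Any function on $\Lambda^d$ is its mean plus a sum of $d$ balanced functions. So the word of a uniform point of the cube is asymptotically uniform.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $d<100$ the entropy lower bound suffices. Otherwise we may assume $d=k^2$ with $k\ge10$, since unused coordinates act only as random bits.

Index the coordinates by a column $c\in[k]$ and a row $r\in\Z_k$. Let $\Lambda=[100k]\times\Z_k^k$. A symbol is \emph{marked} if its first component is 1, which has probability $\delta=1/(100k)$. Its second component is its \emph{pointer}. Let $s\in\Z_k^k$ be the sum of the pointers in column $c$. The column is \emph{special} if it has no marked symbol and position $(c',s_{c'})$ is marked for every $c'\ne c$.

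At most one column is special. The set of points where $c$ is special splits into boxes, obtained by fixing $\lfloor x_e\rfloor$ for the $k$ coordinates of column $c$ and the $k-1$ coordinates to which it points. These boxes are our regions. They have equal volume, so $X$ is uniform on their union. Their number tends to infinity with $m$ and is at most $km^{2k-1}\le m^{2k}$.

Let $z_{cr}$ be $1/\delta$ if $(c,r)$ is marked, and 0 otherwise. Define three functions of the word:
\[
\mu_c=\frac{\mathbf 1[c\text{ is special}]}{\delta^{k-1}(1-\delta)^k},\qquad
\nu_c=\prod_{c'\ne c}\Bigl(\frac1k\sum_rz_{c'r}\Bigr),\qquad
\nu=\prod_{c'}\Bigl(\frac1k\sum_rz_{c'r}\Bigr).
\]
We view them as densities on the cube. Each is bounded independently of $m$ and has total mass $1+o(1)$.

Let $K$ be a convex body in which at least $0.9k$ coordinates of column $c$ are wide. Averaging over one pointer makes $s$ uniform. Hence
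\[
\mu_c-(1-\delta)^{-k}\,\nu_c\,\mathbf 1[\text{column $c$ has no mark}]
\]
is balanced in each coordinate of column $c$, and Lemma~\ref{lem:equi} gives $\mu_c(K)\le\nu_c(K)/0.99+o(|K|)$. Also, $\nu_c(z_{cr}-1)$ is balanced in $(c,r)$, so $\nu(K)\ge0.9\,\nu_c(K)-o(|K|)$. Together,
\begin{equation}\label{eq:compare}
\mu_c(K)\le1.2\,\nu(K)+o(|K|).
\end{equation}

Consider a deterministic tree of depth $t\le(d/400)\log m$ that tries to name the special column. Intersect its cells with the cube. A coordinate is \emph{probed} in a cell if its range there is shorter than $m^{1/2}$. For each $c$, prune the tree at the first nodes where at least $k/10$ coordinates of column $c$ are probed. Let $B_c$ be the union of these nodes and of the remaining leaves that answer $c$.

Call a node \emph{small} if its volume is less than $m^{-1/7}$ times that of its parent. Small nodes have total volume at most $tm^{-1/7}=o(1)$. At any other node, Fact~\ref{fact}(a) and (b) show that each range is at least $m^{-1/7}/(2d+2)$ times the range at the parent. So a coordinate that was not probed at the parent is still wide. Thus \eqref{eq:compare} applies to every leaf of the pruned tree that is not small, and $\mu_c(B_c)\le1.2\,\nu(B_c)+o(1)$.

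The leaves of the original tree with at least $d/100$ probed coordinates have total volume at most $2^tm^{-d/200}=o(1)$. A point in any other leaf lies in at most $1+k/10$ of the sets $B_c$. So the tree succeeds with probability at most
\[
\frac1k\sum_c\mu_c(B_c)+o(1)\le1.2\Bigl(\frac1k+\frac1{10}\Bigr)+o(1)<\frac14 .
\]
By averaging, the same holds for randomized trees. A correct strategy therefore makes more than $(d/400)\log m\ge(k/800)\log N$ queries with probability at least $3/4$.
\end{proof}

Take the uniform prediction on these boxes. If $p=\hat p$, then $\eta=0$ and $H(p)=\log N$. If $p$ is concentrated on the label that costs the strategy most, then $H(p)=0$ and $1+\eta\le N$. So both coefficients in Theorem~\ref{thm:main} are optimal.

\begin{corollary}
Suppose that on all instances in $\R^d$ an algorithm has expected cost at most $a_dH(p)+b_d\log(1+\eta)+c_d$. Then $a_d=\Omega(\sqrt d)$ and $b_d=\Omega(\sqrt d)$.
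\end{corollary}

\section{Boxes and Binary Space Partitions}\label{sec:boxes}

When the regions are axis-parallel boxes, a simpler algorithm achieves the factor $\sqrt d$ for every position of the target.

\subsection{Algorithm for Boxes}

We are given positive weights $q_i$ with $\sum_iq_i\le1$. The cell is an open box, initially $\R^d$. A region is \emph{live} if it meets the cell. Each region is a product of intervals, and an endpoint of one of them is \emph{active} if it lies strictly inside the corresponding interval of the cell. A live region $i$ with $a$ active endpoints has \emph{mass} $2^aq_i$. While two or more regions are live, we do the following.

\begin{itemize}
\item \textbf{Choice of coordinate.} Find the coordinate that maximizes the total mass of the live regions with an active endpoint in it.
\item \textbf{Bisection.} Select one such endpoint from each of these regions. Query the median of the selected endpoints, weighted by mass.
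\end{itemize}

\subsection{Analysis for Boxes}\label{sec:boxanalysis}

\begin{theorem}\label{thm:boxes}
The algorithm locates every interior point of $S_i$ within $4\sqrt d\,\ln(4^d/q_i)$ queries. With the weights of Lemma~\ref{lem:reduce}(a), its expected cost is $O(\sqrt d\,(H(p)+\log(1+\eta))+d^{3/2})$, however the target is placed in the interior of its region.
\end{theorem}

\begin{proof}
Any two live regions are separated in some coordinate, and both have an active endpoint there. Let $\pi_e$ be the fraction of the live mass that has an active endpoint in coordinate $e$. Two independent draws from the live mass always share such a coordinate, so $\sum_e\pi_e^2\ge1$. Hence the chosen coordinate has $\pi_e\ge1/\sqrt d$. After either answer, regions carrying half of this mass lose an active endpoint or stop being live. So the total mass is multiplied by at most $1-1/(4\sqrt d)$. It starts at no more than $4^d$, and it is at least $q_i$ while $S_i$ is live.
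\end{proof}

\begin{theorem}\label{thm:bsp}
Every family of $N$ interior-disjoint axis-parallel boxes in $\R^d$ has a BSP with $O_d(N^{3\sqrt d})$ cells. For arbitrarily large $N$, some such families require $N^{\Omega(\sqrt d)}$ cells, even if the cuts may have any direction.
\end{theorem}

\begin{proof}
With $q_i=1/N$, the tree above is a BSP of depth at most $1+4\sqrt d\ln(4^dN)$. Since $4\ln2<3$, this proves the upper bound.

For the lower bound we may assume $d=k^2$, by taking products with intervals and restricting a BSP to a generic slice. Arrange the coordinates in $k$ columns of $k$ rows, and let $\Lambda=\{0,1\}$. For each unordered pair of columns $\{c,c'\}$, fix an ordering of the rows. For a set $B$ of at least $k/2$ rows, let $t_{cc'}(B)$ be the position of the first element of $B$ in this ordering.

For independent random orderings, each $t_{cc'}(B)$ is dominated by a geometric variable of mean 2, so $\E\,(3/2)^{t_{cc'}(B)}\le3$. Hence $\sum_{c'\ne c}t_{cc'}(B)$ exceeds $6k$ with probability at most $3^k(2/3)^{6k}<1/(k2^k)$. Fix orderings for which this happens for no pair $(c,B)$.

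A word has \emph{type} $(c,B)$ if column $c$ is the indicator of $B$, and each other column $c'$ is zero in the first $t_{cc'}(B)$ rows of the ordering for $\{c,c'\}$. No word has two types $(c,B)$ and $(c',B')$. This is clear if $c=c'$. Otherwise, say $t_{cc'}(B)\ge t_{cc'}(B')$. Then the first type requires a 0 in column $c'$ where the second requires a 1.

A type constrains at most $7k$ coordinates. With $\chi$ as in Lemma~\ref{lem:equi}, the points whose word has a type therefore split into $N\le k2^km^{7k}\le m^{8k}$ boxes, and $N\to\infty$ with $m$. Suppose these boxes have a BSP with $s$ cells. Cutting each cell along the facets of its box, we partition the rest of the cube into at most $2ds$ convex bodies. These bodies cover the set $O$ of points with the all-zero word, and $|O|=2^{-d}+o(1)$.

Let $K$ be one of the bodies. Suppose that at least $d/2$ coordinates are wide in $K$. Then in some column $c$ the wide rows form a set $B$ of size at least $k/2$. The word that is 1 on these positions and 0 elsewhere has type $(c,B)$, so it occupies no volume in $K$. It is obtained from the all-zero word by changing wide coordinates one at a time, and the difference between the indicators of consecutive words is balanced. Lemma~\ref{lem:equi} gives $|K\cap O|=o(|K|)$.

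So the remaining bodies cover volume at least $2^{-d}-o(1)$. Each has more than $d/2$ coordinates that are not wide, and hence volume at most $m^{-d/3}$. For large $m$ we obtain $s\ge m^{d/4}\ge N^{k/32}$.
\end{proof}

\section{Conclusion}

The entropy bound for binary search, together with its robustness to prediction error, extends to arbitrary convex regions in every dimension. The price is a factor of $\Theta(\sqrt d)$.

Three questions remain. We have not determined the optimal additive term, and ours dominates when $H(p)+\log(1+\eta)$ is below $d^{3/2}\log d$. We do not know whether the strategy of Theorem~\ref{thm:main} can be computed in polynomial time. Finally, for adversarial targets the deterministic price is $\Theta(\sqrt d)$ for boxes and $\Omega(d)$ for general convex bodies, and we leave the case of simplices open.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
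In coordinates where its inertia ellipsoid is the unit ball, cut each $S_i$ by a grid whose cells have diameter $\tau/d$. By Fact~\ref{fact}(a), this gives $(2d/\tau)^{O(d)}$ convex parts. Divide the weight $q_i$ of Lemma~\ref{lem:reduce}(a) evenly among them. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:reduce}(b) with the parts as regions. A uniform point of any part of $S_i$ is then located at expected cost
\[
O\bigl(\sqrt d\log(1/q_i)+d^{3/2}\log(1/\tau)+d^2\log 2d\bigr).
\]
Given $i$ and $z$, the target is uniform in $S'=(1-\tau)z+\tau S_i$, which contains a ball of radius $\tau$. The parts of $S_i$ that meet $S'$ lie in the dilate of $S'$ by the factor $1+1/d$ about the center of this ball. Their total volume is thus at most $e$ times that of $S'$. So the expected cost is at most $e$ times the bound above. Averaging over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
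Choose all values $\chi_e(u)$ independently and uniformly. The functions balanced in $e$ form a finite-dimensional space. So it suffices to show that the claim holds with probability $1-o(1)$ for one $e$ and one $g$ with $|g|\le1$.

First consider a segment in the cube on which the range of $x_e$ has length at least $m^{1/4}$. It passes through $O(dm)$ unit cells. So the average of $g\circ\chi$ on it is within $O(d/m)$ of the average over $m^2$ equally spaced points. At most a $2m^{-1/4}$ fraction of these points share a value of $\lfloor x_e\rfloor$. Condition on the maps other than $\chi_e$, and group the points by this value. The groups make independent contributions of mean zero. By Hoeffding's inequality, the discrete average exceeds $m^{-1/16}$ in absolute value with probability at most $2\exp(-m^{1/8}/4)$.

The sequence of unit cells containing the $m^2$ points is determined by the signs of $O(dm^3)$ affine functions of the $2d$ coordinates of the endpoints. So there are only $m^{O(d)}$ such sequences. By a union bound, with probability $1-o(1)$ the average of $g\circ\chi$ is $o(1)$ on all such segments at once.

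Now let $e$ be wide in $K$. Choose $a,b\in K$ with $b_e-a_e\ge m^{1/3}$, and let $\theta=m^{-1/12}$. The body $\theta a+(1-\theta)K$ has volume at least $(1-d\theta)|K|$, and each of its points stays in $K$ when moved by $\theta(b-a)$. So all but an $o(1)$ fraction of $K$ lies on chords parallel to $b-a$ on which the range of $x_e$ has length at least $m^{1/4}$. Integrating over these chords proves the lemma.
\end{proof}

\end{document}
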